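\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Reg}{\textup{Net-Reg}}
\newcommand{\SReg}{\textup{Net-SReg}}
\newcommand{\CCV}{\textup{Net-CCV}}

\begin{document}
\title{\textbf{The Trade-off Between Stationarity and Constraint Violation in High-Dimensional Distributed Online Nonconvex Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much constraint violation $n$ agents must accept in order to make nearly stationary decisions online, given smooth nonconvex losses and time-varying convex constraints on a bounded convex set. Stationarity is measured by the swap form of first-order regret, which tests each decision against the losses of the iterations in which it is played. Let $T$ be the horizon, $p\ge\log^4T$ the dimension, $\varsigma\in[0,1/3]$ a known Slater margin, and $\sqrt n\,V$ the budget for expected network cumulative constraint violation, where $V\le T/\log T$ is sufficiently large. Put $\kappa=\min\{p,1/\varsigma,T/V\}$. We prove that every algorithm meeting the budget has worst-case regret $\Omega(T\min\{1,\sqrt{\log\kappa/\log V}\})$, even with perfect communication. This bound is linear in $T$ unless $\kappa\le V^{1/20}$. In that range we match it up to an absolute constant, using full-information feedback and $b$-bit messages over any $B$-connected time-varying directed graph, provided that $n^2B\lceil p/b\rceil\log T\le\sqrt V$. In particular, take a fixed network, $b\ge p$, and $p$ at least a fixed power of $T$. Then sublinear regret requires violation $T^{1-o(1)}$ without Slater's condition, whereas violation $\cO(\log^2T)$ suffices with a fixed positive margin.
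\end{abstract}

\section{Introduction}
In distributed online optimization with time-varying constraints, agents commit to decisions before seeing their losses and constraints. They are judged by a regret and by a cumulative constraint violation. For convex losses, the authors of \cite{Yi2023} make both quantities sublinear, and the authors of \cite{Yi2024} reduce the violation under Slater's condition. For a single agent, the authors of \cite{Sinha2024} obtain $\cO(\sqrt T)$ regret and $\cO(\sqrt T\log T)$ violation in every dimension without that condition; see \cite{Yu2026,Bala2026} for later developments. Against a fixed comparator, therefore, the two goals are compatible whether or not a strictly feasible point exists.

For nonconvex losses, the natural goal is stationarity. The authors of \cite{Lu2022} introduce a regret based on the first-order optimality condition. The authors of \cite{Zhang2025}, whose work is our starting point, add time-varying constraints and compressed communication over time-varying graphs. With $\cO(\sqrt T)$ first-order regret, their violation bound is $\cO(T^{3/4})$ in general and $\cO(\sqrt T)$ under Slater's condition. However, this regret adds up gradients taken at different points and tests them against one comparator. It can be negative although no decision is close to stationary, even for a time-invariant loss (see Section~II). Local regrets \cite{Hazan2017,Hallak2026} measure stationarity residuals directly, and are controlled through time windows or through the variation of the losses.

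A standard way to prevent such cancellation is to let the comparator depend on the decision, as in swap regret and calibration \cite{Blum2007,Foster1998}. For nonconvex losses, restricted classes of first-order deviations are studied in \cite{Cai2024,Ahunbay2024}. For large action sets, the authors of \cite{Dagan2024,Peng2024} reduce swap regret to ordinary regret by means of a tree of time intervals. Related constructions give upper and lower bounds for high-dimensional calibration \cite{Fishelson2025,Fishelson2026,Sharp2027}. These methods reuse a decision for a long time. A time-varying constraint may make that decision infeasible at any moment, and the works just cited do not address this conflict.

This paper quantifies the conflict. Let $p\ge\log^4T$ be the dimension, $\varsigma\in[0,1/3]$ the Slater margin, and $\sqrt n\,V$ the violation budget of a network of $n$ agents, with $V\le T/\log T$ sufficiently large. Let $\kappa=\min\{p,1/\varsigma,T/V\}$. We make three contributions.
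\begin{itemize}
\item Theorem~1 gives an algorithm that meets the budget and has stationarity (first-order swap) regret $\cO(T\sqrt{\log\kappa/\log V})$. It requires $\kappa\le V^{1/20}$ and $n^2B\lceil p/b\rceil\log T\le\sqrt V$, where $B$ is the connectivity period and $b\ge1$ is the number of bits per message. Agents are labeled, know these parameters, and evaluate their own functions at $\cO(\log T)$ points per iteration.
\item Theorem~2 shows that no algorithm meeting the budget does better by more than an absolute constant, and that the regret is linear if $\kappa>V^{1/20}$. This holds even for convex quadratic losses and perfect communication. To our knowledge, no trade-off between swap regret and constraint violation was previously established.
\item The two theorems identify the role of Slater's condition. Suppose $p\ge T^\delta$ for a fixed $\delta>0$. Without the condition, a violation guarantee $\cO(T^{1-a})$ with fixed $a>0$ forces linear stationarity regret. This includes the order $T^{3/4}$ in \cite{Zhang2025}. With a fixed positive margin, a fixed network and $b\ge p$, sublinear stationarity regret is compatible with $\cO(\log^2T)$ violation.
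\end{itemize}

Section~II defines the problem and the metrics. Section~III describes the algorithm and states both theorems. Section~IV evaluates them in several regimes, and Section~V concludes. The proofs are in the Appendix.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbb{B}^p$ is the closed unit ball of $\mathbb{R}^p$. The projection onto a closed convex set $\cC$ is $\mathcal{P}_{\cC}$, and $[\cdot]_+$ is the componentwise positive part. Logarithms are natural unless marked, and $1/0=\infty$. In the theorems and proofs, $\cO$, $\Omega$ and $\Theta$ hide only absolute constants.

\section{Problem Formulation}
At iteration $t\in[T]$, agent $i\in[n]$ chooses $x_{i,t}\in\X\subset\mathbb{R}^p$. It then privately learns a loss $f_{i,t}:\X\to\mathbb{R}$ and a constraint function $g_{i,t}:\X\to\mathbb{R}^{m_i}$, and broadcasts a message to its out-neighbors in a directed graph $\mathcal{G}_t$. The functions and graphs are fixed in advance but unknown to the agents. Expectations are over the randomness of the algorithm. Let
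\[
f_t=\frac1n\sum_{j=1}^nf_{j,t},\quad g_t=\operatorname{col}(g_{1,t},\dots,g_{n,t}),\quad
\mathcal{X}_T=\{x\in\X:g_t(x)\le\mathbf{0}\ \ \forall t\in[T]\}.
\]
The metrics used in \cite{Zhang2025} are
\begin{align}
\Reg(T)&=\frac1n\sum_{i=1}^n\max_{y\in\mathcal{X}_T}\sum_{t=1}^T\langle\nabla f_t(x_{i,t}),x_{i,t}-y\rangle,\label{eq:reg}\\
\CCV(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.\label{eq:ccv}
\end{align}
We keep \eqref{eq:ccv} and replace \eqref{eq:reg} by its swap form, the \emph{network stationarity regret}
\begin{equation}\label{eq:sreg}
\SReg(T)=\frac1n\sum_{i=1}^n\sum_{x}\Big[\max_{y\in\mathcal{X}_T}\sum_{t:\,x_{i,t}=x}\langle\nabla f_t(x),x-y\rangle\Big]_+,
\end{equation}
where $x$ ranges over the distinct decisions of agent $i$. Clearly $\Reg(T)\le\SReg(T)$. The term of a feasible $x$ vanishes exactly when $x$ is a stationary point, over $\mathcal{X}_T$, of the total loss of the iterations in which it is played.

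To see the difference, let $\mathcal{X}_T=[-1,1]$ and $f_t(x)=-x^2/2$, and alternate between $\pm1/2$ for an even number $T$ of iterations. Then $\Reg(T)=-T/4$, although every decision is at distance $1/2$ from the stationary set $\{-1,0,1\}$. In contrast, $\SReg(T)=T/4$.

We work under the following assumptions.
\begin{assumption}
The set $\X\subseteq\mathbb{B}^p$ is nonempty, closed and convex.
\end{assumption}
\begin{assumption}
Each $f_{i,t}$ is differentiable, with $\|\nabla f_{i,t}(x)\|\le1$ and $\|\nabla f_{i,t}(x)-\nabla f_{i,t}(y)\|\le\|x-y\|$ for $x,y\in\X$.
\end{assumption}
\begin{assumption}
The components of each $g_{i,t}$ are convex. At each $x\in\X$ they have subgradients forming the rows of a matrix $\nabla g_{i,t}(x)$ with $\|\nabla g_{i,t}(x)\|\le1$.
\end{assumption}
\begin{assumption}
The union of any $B$ consecutive graphs $\mathcal{G}_t$ is strongly connected. Each message has $b\ge1$ bits.
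\end{assumption}
\begin{assumption}
For some $\varsigma\ge0$, there is $x_s\in\X$ with $g_t(x_s)\le-\varsigma\mathbf{1}$ for all $t\in[T]$.
\end{assumption}
Assumption~5 is Slater's condition if $\varsigma>0$, and mere feasibility if $\varsigma=0$. The agents know their labels, $\X$, $n$, $B$, $T$ and $\varsigma$, but not $x_s$.

The unit constants are a normalization. For radius $R$, gradient bounds $G_1,G_2$ for the losses and constraints, and smoothness constant $L$, regret is measured in units of $R\max\{G_1,LR\}$. Violation and margin are then measured in units of $RG_2$.

\section{Distributed Online Anchored Tree Algorithm with\\ Compressed Communication}
Since $g_t$ stacks $n$ local functions, we write the violation budget as $\sqrt n\,V$. Throughout,
\begin{equation}\label{eq:regime}
0\le\varsigma\le\frac13,\qquad p\ge\log^4T,\qquad V_0\le V\le\frac{T}{\log T},\qquad
\kappa=\min\Big\{p,\frac1\varsigma,\frac TV\Big\},
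\end{equation}
where $T\ge3$ and $V_0$ is a sufficiently large absolute constant. In particular, $T$ is large and $\kappa\ge3$.

\subsection{Algorithm Description}
The algorithm is defined for $\kappa\le V^{1/20}$. Set
\begin{equation}\label{eq:KH}
K=\lceil16\kappa^2\rceil,\qquad H=\Big\lfloor\frac{\log V}{4\log K}\Big\rfloor,\qquad \epsilon=\frac1{\sqrt H}.
\end{equation}
It uses a threshold $\theta$, scalar constraint functions $\phi_{i,t}$ and a selection rule. These depend on which term attains $\kappa$, with ties broken in a fixed way.
\begin{center}
\begin{tabular}{llll}
\hline
Case & $\theta$ & $\phi_{i,t}(x)$ & Rule\\ \hline
(a) $\kappa=T/V$ & $\epsilon/(2\kappa)$ & $\|[g_{i,t}(x)]_+\|$ & projection\\
(b) $\kappa=1/\varsigma$ & $\epsilon/(2\kappa)$ & $\theta+\max_k(g_{i,t}(x))_k$ & projection\\
(c) $\kappa=p$ & $1/T$ & $\|[g_{i,t}(x)]_+\|$ & centroid\\ \hline
\end{tabular}
\end{center}
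Where $\phi_{i,t}>0$, we use the subgradient $\nabla g_{i,t}^{\top}[g_{i,t}]_+/\|[g_{i,t}]_+\|$ in cases (a) and (c). In case (b) we use the row of $\nabla g_{i,t}$ for the first largest component. Both have norm at most $1$.

\emph{Communication.} A vector in $\mathbb{B}^p$ is compressed by rounding each coordinate toward zero to a multiple of $\Delta/\sqrt p$, where $\Delta=\theta/(4H)$. Time is divided into \emph{cycles} of $D$ iterations, where
\begin{equation}\label{eq:D}
D=n^2B\lceil\ell/b\rceil,\qquad \ell=H\big(1+2p\lceil2+2\log_2(1+1/\Delta)\rceil\big).
\end{equation}
In each cycle, every agent floods one packet of $\ell$ bits. Each $b$-bit word of each packet has its own slot of $nB$ iterations. At the start of the slot, the owner holds the word and all other agents hold zero. During the slot, every agent broadcasts what it holds and replaces it by its bitwise OR with the messages received.

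\emph{Tree.} Let $J=\lceil T/(DK^{H-1})\rceil$ and $\bar T=JDK^{H-1}$. Divide $[\bar T]$ recursively into $K$ equal intervals, to form a tree with $H$ levels whose leaves have $J$ cycles each. We identify a node $v$ with its interval, of length $|v|$. Each iteration lies in exactly $H$ nodes, called the \emph{current} nodes. A node has a fixed \emph{center} $z_v$, at which gradients are collected, and a \emph{representative} $\hat x_v$, which is played and may be replaced.

\emph{Selection.} The agents maintain a shrinking closed convex set $\cC\subseteq\X$. The projection rule selects $\hat x_v=\mathcal{P}_{\cC}(z_v)$. The centroid rule takes the least $\rho\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\rho\ge\dist(z_v,\cC)$. It selects the centroid, within the affine hull of $\X$, of
\begin{equation}\label{eq:P}
P=\{x\in\X:\|x-z_v\|\le\rho,\ \dist(x,\cC)\le\theta/4\}.
\end{equation}
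Algorithm~1 puts these parts together.

\begin{algorithm}[!t]
\caption{Distributed Online Anchored Tree Algorithm}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\cC=\X$. Give all nodes containing iteration $1$ the same center in $\X$, and select their representatives. All sums $\omega_{i,v}$ start at zero. The packets of cycle $0$ are empty.
\FOR{cycle $s=1,2,\dots$}
\FOR{each iteration $t$ of the cycle, and all agents $i$ in parallel}
\STATE Draw a current node $v$ uniformly and independently, and play $x_{i,t}=\hat x_v$.
\STATE For every current $v$, add $\nabla f_{i,t}(z_v)/|v|$ to $\omega_{i,v}$. If $\phi_{i,t}(\hat x_v)>\theta$ for the first time in this cycle, record the subgradient of $\phi_{i,t}$ at $\hat x_v$.
\STATE Perform one step of flooding the packets of cycle $s-1$.
\ENDFOR
\STATE Agent $i$ forms its packet of cycle $s$. For each current $v$, it contains the rounded $\omega_{i,v}$, a flag, and the rounded recorded subgradient if there is one.
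\STATE For each subgradient $a$ in the packets of cycle $s-1$, recorded at a point $\hat x$, set
\begin{equation}\label{eq:cut}
\cC\leftarrow\cC\cap\{x:\langle a,x-\hat x\rangle\le-\theta/2\}.
\end{equation}
\STATE For each node $v$ that ends now, let $\omega_v$ be the average of its $n$ rounded sums in the packets of cycle $s-1$, and set
\begin{equation}\label{eq:u}
\cC_v=\cC,\qquad u_v=\mathcal{P}_{\cC_v}(z_v-\omega_v/8).
\end{equation}
\STATE From the top down, for each node $w$ that starts in cycle $s+1$, with parent $v$, set
\begin{equation}\label{eq:z}
z_w=\begin{cases}z_v,&\text{if $w$ is the first child of $v$},\\ \frac89u_{w^-}+\frac19z_v,&\text{if $w^-$ is the preceding sibling of $w$}.\end{cases}
\end{equation}
\STATE Select a representative for each node $v$ of cycle $s+1$ that is new or has $\dist(\hat x_v,\cC)\ge\theta/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. Playing a random level of a tree is the device of \cite{Dagan2024,Peng2024}. The pull toward the parent in \eqref{eq:z} is anchoring in the sense of \cite{Halpern1967}, and our potential is an inexact forward--backward envelope \cite{Stella2017}. Constraint tightening appears in \cite{Mahdavi2012}, centroids of localized sets in nested convex body chasing \cite{Argue2019}, flooding in \cite{Kuhn2010}, and Elias coding of rounded gradients in \cite{Alistarh2017}.

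\subsection{Performance Analysis}
We first bound the two metrics for Algorithm~1.
\begin{theorem}\label{thm:upper}
Let Assumptions 1--5 and \eqref{eq:regime} hold, and suppose that
\begin{equation}\label{eq:cond}
\kappa\le V^{1/20},\qquad n^2B\lceil p/b\rceil\log T\le\sqrt V.
\end{equation}
Then Algorithm~1 satisfies
\begin{equation}\label{eq:upper}
\E[\CCV(T)]\le\sqrt n\,V,\qquad
\E[\SReg(T)]=\cO\bigg(T\sqrt{\frac{\log\kappa}{\log V}}\bigg).
\end{equation}
\end{theorem}
\begin{remark}
The constraints decide when a representative is replaced, and \eqref{eq:sreg} charges each representative separately. It is therefore not enough for $z_v$ to be nearly stationary on the whole interval $v$. The main step, Lemma~\ref{lem:partition}, shows that the centers remain nearly stationary on the pieces of \emph{arbitrary} interval partitions having $\cO(K)$ pieces per node on average. A large budget, a Slater margin and a small dimension each limit the number of pieces. This explains the three terms of $\kappa$.
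\end{remark}

We next show that the trade-off in \eqref{eq:upper} cannot be improved.
\begin{theorem}\label{thm:lower}
Let \eqref{eq:regime} hold and $n\ge1$. There is a set $\X\subset\mathbb{R}^p$ satisfying Assumption~1 with the following property. Consider any randomized algorithm, with unlimited communication and computation, such that $\E[\CCV(T)]\le\sqrt n\,V$ on every instance satisfying Assumptions 2, 3 and 5. Then, on some such instance,
\begin{equation}\label{eq:lower}
\E[\SReg(T)]=\Omega\bigg(T\min\bigg\{1,\sqrt{\frac{\log\kappa}{\log V}}\bigg\}\bigg).
\end{equation}
In this instance all agents have the same convex quadratic losses and the same scalar, convex, piecewise linear constraints.
\end{theorem}
\begin{remark}
Under \eqref{eq:regime} and \eqref{eq:cond}, the minimax stationarity regret subject to the budget is thus
\[
\Theta\bigg(T\sqrt{\frac{\log\min\{p,\,1/\varsigma,\,T/V\}}{\log V}}\bigg).
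\]
In this range, nonconvexity, compression and the time-varying graph together cost only a constant factor.
\end{remark}
\begin{remark}
These rates are slower than those of \cite{Zhang2025} because \eqref{eq:sreg} is more demanding than \eqref{eq:reg}. We do not claim that Algorithm~1 also has $\Reg(T)=\cO(\sqrt T)$. Unlike the algorithm of \cite{Zhang2025}, it needs no doubly stochastic weights, but it uses the values of $n$, $B$, $T$ and $\varsigma$, and several evaluation points per iteration. The constants, including $V_0$, are large. We make no claim about the cost of computing the exact centroid in case (c).
\end{remark}

\section{Illustrative Example}
Fix $n$ and $B$, let every message be a single bit, and let $T\to\infty$. The table lists the minimax stationarity regret in five regimes. Its entries follow from Theorems 1 and 2; they are not simulation results. The numbers $a\in(0,1/21]$ and $\varsigma_0\in(0,1/3]$ are fixed.
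\begin{center}
\begin{tabular}{cccc}
\hline
Dimension $p$ & Margin $\varsigma$ & Budget $V$ & Stationarity regret\\ \hline
$\lceil T^{1/3}\rceil$ & $0$ & $T^{3/4}$ & $\Omega(T)$\\
$\lceil T^{1/3}\rceil$ & $0$ & $T^{1-a}$ & $\Theta(\sqrt a\,T)$\\
$\lceil T^{1/3}\rceil$ & $0$ & $T/\log T$ & $\Theta(T\sqrt{\log\log T/\log T})$\\
$\lceil T^{1/3}\rceil$ & $\varsigma_0$ & $T^{3/4}$ & $\Theta(T\sqrt{\log(1/\varsigma_0)/\log T})$\\
$\lceil\log^4T\rceil$ & $0$ & $T^{3/4}$ & $\Theta(T\sqrt{\log\log T/\log T})$\\ \hline
\end{tabular}
\end{center}
By the second row, a small fixed average regret $\varepsilon$ costs violation $T^{1-\Theta(\varepsilon^2)}$ when there is no margin. The last three rows show the three ways of reaching sublinear regret.

If instead $b\ge p\ge\log^4T$ and $\varsigma=\varsigma_0$, Theorem~1 applies with $V=(n^2B\log T)^2$. It gives violation of order $\log^2T$ and regret $\cO(T\sqrt{\log(1/\varsigma_0)/\log\log T})=o(T)$.

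\section{Conclusions}
Under \eqref{eq:regime} and \eqref{eq:cond}, we determined the minimax stationarity regret for a given violation budget up to an absolute constant. In dimension polynomial in $T$, sublinear stationarity regret and polynomially sublinear violation are incompatible without Slater's condition. A fixed positive margin makes them compatible, given enough bandwidth. We have not determined the trade-off for $p<\log^4T$, or for comparators required to depend on the decision in a Lipschitz manner.

\appendix

\noindent\emph{A. Useful Lemmas}

In parts A and B the hypotheses of Theorem~1 are in force. Since $\kappa\ge3$, we have $K\le\kappa^5$. Hence \eqref{eq:KH} and \eqref{eq:cond} give
\begin{equation}\label{eq:par1}
\max\Big\{1,\frac{\log V}{40\log\kappa}\Big\}\le H\le\log V,\qquad K^H\le V^{1/4}.
\end{equation}
In every case $\theta\ge1/T$, so $D=\cO(n^2B\lceil p/b\rceil H\log T)=\cO(\sqrt V\log V)$. As $T\ge V\ge V_0$, it follows that
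\begin{equation}\label{eq:par2}
108DK^H\le V/2,\qquad J\ge2H,\qquad H^2K^H\le T,\qquad \bar T\le2T.
\end{equation}
For the analysis, continue the algorithm to time $\bar T$ with zero losses, no new recorded subgradients and complete graphs. This does not change \eqref{eq:sreg}. Define
\[
F_v=\frac1{|v|}\sum_{t\in v}f_t,\qquad r_v=\|u_v-z_v\|,\qquad
\cY=\{x\in\X:\phi_{i,t}(x)\le0\ \ \forall i\in[n],\,t\in[T]\}.
\]
Let $d_v$ be the distance from $z_v$ to the center of its parent, with $d_v=0$ at the root. Note that $\sum_v|v|=H\bar T$.

\begin{lemma}[\cite{Grunbaum1960}]\label{lem:grunbaum}
A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Hence a closed convex subset that misses the centroid has at most a fraction $1-1/e$ of the volume.
\end{lemma}

\begin{lemma}\label{lem:basic}
(i) All agents compute the same sets $\cC$, centers and representatives, and these do not depend on the random draws.

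(ii) For every node, $\|\omega_v\|\le1$ and $\|\omega_v-\nabla F_v(z_v)\|\le1/H$.

(iii) Every point of $\mathcal{X}_T$ is within distance $\epsilon$ of $\cY$, and $\emptyset\ne\cY\subseteq\cC$ at all times.
\end{lemma}
\begin{proof}
(i) Rounding does not increase the norm and has error at most $\Delta$. It produces integers $k_1,\dots,k_p$ with $\sum_j|k_j|\le p/\Delta$. A sign bit and the Elias gamma code of $|k_j|+1$ take at most $2+2\log_2(1+|k_j|)$ bits. By concavity, a vector takes at most $p(2+2\log_2(1+1/\Delta))$ bits, so a packet fits in $\ell$ bits.

During a slot, each agent holds either zero or the flooded word. By Assumption~4, the set of agents holding the word grows in every $B$ iterations until it is $[n]$. All packets therefore arrive within one cycle. Their contents do not involve the draws, so (i) follows by induction over cycles.

(ii) The rounded sums have norm at most $1$ and omit only the last cycle of $v$. The error is at most $\Delta+D/|v|\le1/(4H)+1/J\le1/H$.

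(iii) In cases (a) and (c), $\cY=\mathcal{X}_T\ne\emptyset$. In case (b), $\theta=\epsilon\varsigma/2$. By convexity, $(1-\epsilon/2)y+(\epsilon/2)x_s\in\cY$ for every $y\in\mathcal{X}_T$, and this point is within $\epsilon$ of $y$.

If $a_0$ is a subgradient recorded at $\hat x$ and $y\in\cY$, then $\langle a_0,y-\hat x\rangle\le\phi_{i,t}(y)-\phi_{i,t}(\hat x)<-\theta$. Rounding changes the left side by at most $2\Delta\le\theta/2$. So $y$ survives \eqref{eq:cut}.
\end{proof}

\begin{lemma}\label{lem:energy}
We have $\sum_v|v|r_v^2\le26\bar T$ and $\sum_v|v|d_v^2\le64\sum_v|v|r_v^2$.
\end{lemma}
\begin{proof}
Subtracting constants, assume that every $f_t$ vanishes at the center of the root. Then $|F_v|\le2$ on $\X$. Put
\[
Q_v(y)=F_v(z_v)+\langle\omega_v,y-z_v\rangle+4\|y-z_v\|^2,\qquad E_v=Q_v(u_v).
\]
By \eqref{eq:u}, $u_v$ minimizes $Q_v$ on $\cC_v$. Assumption~2 and Lemma~\ref{lem:basic}(ii) give, for $y\in\X$,
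\begin{equation}\label{eq:model}
F_v(y)+\tfrac72\|y-z_v\|^2-\tfrac2H\le Q_v(y)\le F_v(y)+\tfrac92\|y-z_v\|^2+\tfrac2H.
\end{equation}
Let $v$ be an internal node, and index its children by $j=1,\dots,K$ in order. Since $u_v\in\cC_v\subseteq\cC_j$, strong convexity of $Q_j$ and \eqref{eq:model} yield
\begin{equation}\label{eq:child}
E_j\le F_j(u_v)+\tfrac92\|u_v-z_j\|^2-4\|u_v-u_j\|^2+\tfrac2H.
\end{equation}
By \eqref{eq:z} and convexity of the squared norm,
\[
\tfrac92\|u_v-z_1\|^2=\tfrac92r_v^2,\qquad
\tfrac92\|u_v-z_{j+1}\|^2\le4\|u_v-u_j\|^2+\tfrac12r_v^2\quad(j<K).
\]
The distances therefore telescope when \eqref{eq:child} is summed over $j$. Using $K\ge2$ and the left side of \eqref{eq:model}, we get
\[
\frac1K\sum_{j=1}^KE_j\le F_v(u_v)+\Big(\frac12+\frac4K\Big)r_v^2+\frac2H\le E_v-r_v^2+\frac4H.
\]
Multiply by $|v|$ and sum over the internal nodes:
\[
\sum_{v\text{ internal}}|v|r_v^2\le\bar TE_{\rm root}-\sum_{w\text{ leaf}}|w|E_w+4\bar T.
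\]
As $E_{\rm root}\le18$ and $E_w\ge-4+4r_w^2$, the first claim follows.

For the children of $v$, \eqref{eq:z} gives $d_1=0$ and $d_{j+1}\le\frac89(d_j+r_j)$. By the triangle inequality in $\mathbb{R}^K$, the vectors $d=(d_j)$ and $r=(r_j)$ satisfy $\|d\|\le\frac89(\|d\|+\|r\|)$, that is, $\|d\|\le8\|r\|$. Squaring, weighting by $|v|/K$ and summing over $v$ proves the second claim.
\end{proof}

The selections made for a node $v$ divide it into intervals, called \emph{pieces}. Let $k_v$ be their number, and let $\hat x_{v,I}$ be the representative on piece $I$.

\begin{lemma}\label{lem:pieces}
For all $v$ and $I$, we have $\|\hat x_{v,I}-z_v\|\le2r_v+\epsilon$ and $k_v\le K(1+Hr_v^2)$. Consequently,
\begin{equation}\label{eq:count}
\sum_v|v|k_v\le27KH\bar T,\qquad N:=\sum_vk_v\le27HK^H.
\end{equation}
\end{lemma}
\begin{proof}
Every set $\cC$ in force during $v$ contains $u_v$, so $\dist(z_v,\cC)\le r_v$.

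For the projection rule this gives $\|\hat x_{v,I}-z_v\|\le r_v$. Let $\hat x$ and $\hat x'$ be consecutive representatives, selected from $\cC\supseteq\cC'$. Then $\|\hat x'-\hat x\|\ge\dist(\hat x,\cC')\ge\theta/2$. Since $\hat x=\mathcal{P}_{\cC}(z_v)$ and $\hat x'\in\cC$,
\[
\|\hat x'-z_v\|^2\ge\|\hat x-z_v\|^2+\theta^2/4.
\]
Thus $k_v\le1+4r_v^2/\theta^2=1+16\kappa^2Hr_v^2\le K(1+Hr_v^2)$.

For the centroid rule, $\rho$ is nondecreasing and at most $\max\{\epsilon,2r_v\}$. This gives the distance bound. If the radius $2^j\epsilon$ is used with $j\ge1$, then $Hr_v^2>4^{j-1}\ge j$. So at most $1+Hr_v^2$ radii are used.

Fix one radius and let $P_0=\{x\in\X:\|x-z_v\|\le\rho\}$. We may assume that $\X$ is not a single point, so that $P_0$ has positive volume in the affine hull of $\X$. With $u=\mathcal{P}_{\cC}(z_v)\in P_0$, the set \eqref{eq:P} contains $u+\frac\theta8(P_0-u)$. Hence
\[
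(\theta/8)^p\vol P_0\le\vol P\le\vol P_0.
\]
At the next selection with the same radius, the new set lies in $P$ and misses the centroid of $P$. By Lemma~\ref{lem:grunbaum}, the number of selections with this radius is at most $1+3p\log(8T)\le16p^2\le K$.

Finally, Lemma~\ref{lem:energy} gives the first bound in \eqref{eq:count}. The second follows from $|v|\ge\bar T/K^{H-1}$.
\end{proof}

For a set $I$ of iterations and $x\in\X$, define
\[
\Gamma(I,x)=\Big[\max_{y\in\cY}\sum_{t\in I}\langle\nabla f_t(x),x-y\rangle\Big]_+.
\]
This function is subadditive over disjoint sets $I$. Assumptions 1 and 2 give
\begin{equation}\label{eq:Gamma}
\Gamma(I,x)\le2|I|,\qquad|\Gamma(I,x)-\Gamma(I,x')|\le3|I|\,\|x-x'\|.
\end{equation}

\begin{lemma}\label{lem:partition}
Partition each node $v$ into $k_v$ intervals in any way such that $\sum_v|v|k_v\le27KH\bar T$. Then, with $I$ ranging over the intervals of $v$,
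\[
\sum_v\sum_I\Gamma(I,z_v)=\cO(\bar T\sqrt H).
\]
\end{lemma}
\begin{proof}
For a node $w$ and $y\in\cY\subseteq\cC_w$, the optimality condition for \eqref{eq:u} gives
\[
\langle\omega_w,u_w-y\rangle\le8\langle u_w-z_w,y-u_w\rangle\le16r_w.
\]
With Lemma~\ref{lem:basic}(ii), this implies
\begin{equation}\label{eq:whole}
\Gamma(w,z_w)\le|w|(17r_w+2/H).
\end{equation}
Put $e_w=17r_w+3d_w+2\cdot\mathbf{1}\{w\text{ is a leaf}\}$. By Lemma~\ref{lem:energy}, $\sum_w|w|e_w^2=\cO(\bar T)$.

Fix $v$ and its partition. Call a node $w\subseteq v$ \emph{split} if it is not contained in one interval of the partition. Each level has at most $k_v-1$ split nodes. Let $\Psi_v(w)=\sum_I\Gamma(I\cap w,z_w)$. There are three cases.
\begin{itemize}
\item If $w$ is not split, then $\Psi_v(w)=\Gamma(w,z_w)$, which is bounded by \eqref{eq:whole}.
\item If $w$ is a split leaf, then $\Psi_v(w)\le2|w|$.
\item If $w$ is split and internal, subadditivity and \eqref{eq:Gamma} give $\Psi_v(w)\le\sum_c(\Psi_v(c)+3|c|d_c)$, where $c$ ranges over its children.
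\end{itemize}
Let $\mathcal{A}_0(v)=\{v\}$. For $j\ge1$, let $\mathcal{A}_j(v)$ consist of the nodes $j$ levels below $v$ whose parent is split. The nodes at which the above recursion stops are disjoint, so unrolling it gives
\begin{equation}\label{eq:unroll}
\Psi_v(v)\le\frac{2|v|}H+\sum_{j\ge0}\sum_{w\in\mathcal{A}_j(v)}|w|e_w.
\end{equation}
The nodes of $\mathcal{A}_j(v)$ have total length at most $|v|\min\{1,k_vK^{1-j}\}$. Summed over $v$, this is at most
\[
H\bar T\min\{1,27K^{2-j}\}\le H\bar T\min\{1,27\cdot2^{2-j}\}.
\]
For fixed $j$, a node belongs to $\mathcal{A}_j(v)$ for at most one $v$. The Cauchy--Schwarz inequality therefore yields
\[
\sum_v\sum_{w\in\mathcal{A}_j(v)}|w|e_w\le\Big(H\bar T\min\{1,27\cdot2^{2-j}\}\sum_w|w|e_w^2\Big)^{1/2}=\cO(2^{-j/2}\bar T\sqrt H).
\]
Summing over $j$ and using \eqref{eq:unroll} completes the proof.
\end{proof}

\medskip
\noindent\emph{B. Proof of Theorem~1}

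(i) \emph{Regret.} Fix an agent. For a piece $I$ of a node $v$, let $I'\subseteq I$ be the iterations in which the agent draws $v$. By Lemma~\ref{lem:basic}(iii) and subadditivity, the agent's term in \eqref{eq:sreg} is at most
\[
\epsilon T+\sum_{v,I}\Gamma(I',\hat x_{v,I}).
\]
Moreover,
\[
\Gamma(I',\hat x_{v,I})\le\frac1H\Gamma(I,\hat x_{v,I})+2\Big\|\sum_{t\in I}\Big(\mathbf{1}\{t\in I'\}-\frac1H\Big)\nabla f_t(\hat x_{v,I})\Big\|.
\]
Pieces and representatives are deterministic by Lemma~\ref{lem:basic}(i). The last sum thus has independent centered terms, and its expected norm is at most $\sqrt{|I|/H}$. Since $\sum_{v,I}|I|=H\bar T$, \eqref{eq:count} and \eqref{eq:par2} give
\[
\sum_{v,I}\sqrt{|I|/H}\le\sqrt{N\bar T}=\cO(T/\sqrt H).
\]
By \eqref{eq:Gamma}, Lemmas \ref{lem:energy}--\ref{lem:partition} and the Cauchy--Schwarz inequality,
\[
\sum_{v,I}\Gamma(I,\hat x_{v,I})\le\sum_{v,I}\Gamma(I,z_v)+3\sum_v|v|(2r_v+\epsilon)=\cO(T\sqrt H).
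\]
Hence $\E[\SReg(T)]=\cO(T/\sqrt H)$, and \eqref{eq:par1} gives the regret bound in \eqref{eq:upper}.

(ii) \emph{Violation.} Call a cycle \emph{bad} for a piece if some agent records a subgradient for that piece during the cycle. Suppose cycle $s$ is bad for $(v,I)$. The cut \eqref{eq:cut} is applied at the end of cycle $s+1$. Since $\|a\|\le1$, it makes $\dist(\hat x_{v,I},\cC)\ge\theta/2$, so the piece has ended by then. Each piece therefore has at most two bad cycles.

Comparing with a point of $\mathcal{X}_T$ through the subgradient inequality gives $\|[g_{j,t}(x)]_+\|\le2$ on $\X$. Thus $\|[g_t(x)]_+\|\le2\sqrt n$. A given current node is drawn with probability $1/H$. The expected violation of an agent due to bad cycles is consequently at most
\[
2\sqrt n\cdot\frac{2ND}H\le108\sqrt n\,DK^H\le\sqrt n\,V/2.
\]
In all other cycles, $\phi_{j,t}(\hat x_{v,I})\le\theta$ for every $j$. In case (b) there is then no violation. In cases (a) and (c) these cycles contribute at most $\sqrt n\,\theta T\le\sqrt n\,V/2$. This proves \eqref{eq:upper}. \hfill$\square$

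\medskip
\noindent\emph{C. Proof of Theorem~2}

The symbols $H$ and $\epsilon$ and the tree are defined anew in this part. Multiscale instances and directions unseen at the first use of a decision are familiar from lower bounds for swap regret and calibration \cite{Dagan2024,Peng2024,Sharp2027}. Here the unseen directions enter through the constraints. They make the reuse of a decision costly while keeping the comparator set large.

(i) \emph{Parameters.} Let $M=\max\{2,\lfloor\min\{\kappa,V\}^{1/10}\rfloor\}$, so that $\log M\ge\frac1{20}\log\min\{\kappa,V\}$. Let $H$ be the least integer with $M^H\ge10^6V\sqrt{M\log V}$. Set
\[
\epsilon=\frac1{3\sqrt H},\quad\gamma=\frac1{2\sqrt M},\quad\nu=\frac{\epsilon^2}{512M}=\frac1{4608HM},\quad\pi=\frac{M^H}{32T},\quad q=\Big\lfloor\frac{p-1}2\Big\rfloor.
\]
For $V_0$ large enough,
\begin{equation}\label{eq:lpar}
H\le\frac{2\log V}{\log M}\le3\log V,\qquad M^H\le T,\qquad\gamma\ge\varsigma,\qquad q\nu^2\ge10\log T.
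\end{equation}
Indeed, minimality gives $M^H<10^6VM^{3/2}\sqrt{\log V}$, which is at most $V^2$. It is also at most $3\cdot10^6V(T/V)^{13/20}\le T$, because $T/V\ge\log T$. The third inequality follows from $M\le\max\{2,\varsigma^{-1/10}\}$ and $\varsigma\le1/3$. For the last one, $M^2\le4p^{1/5}$ and $\log^3T\le p^{3/4}$ imply $q\nu^2/\log T=\Omega(p^{1/20})$.

If $a$ is uniform on $\{\pm q^{-1/2}\}^q$ and $x\in\mathbb{B}^q$ is fixed, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr(|\langle a,x\rangle|>\nu)\le2e^{-q\nu^2/2}\le2T^{-5}.
\end{equation}

(ii) \emph{Instance.} Take the ordered $M$-ary tree with leaves at depth $H$. It has fewer than $2T$ nodes. By \eqref{eq:hoeff}, we can fix unit vectors $\xi_v\in\mathbb{R}^q$ for the internal nodes whose pairwise inner products are at most $\nu$ in absolute value. For each nonroot node $c$, draw $a_c$ independently and uniformly from $\{\pm q^{-1/2}\}^q$.

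A pointer starts at the leftmost leaf $w_0$. At each iteration $t$ it moves to the next leaf with probability $\pi$, independently, unless it is already at the last leaf. Its new position is $w_t$.

Write $x=(x^\circ,x',x'')\in[0,1]\times\mathbb{B}^q\times\mathbb{B}^q$, adding a zero coordinate if $2q+1<p$. For a child $c$ of $v$, put
\[
h_c(x)=\gamma\big(\langle\xi_v,x'\rangle-\epsilon/8-8x^\circ\big)-\langle a_c,x''\rangle.
\]
Let $\zeta_t=\epsilon\sum_v\xi_v$, summed over the $H$ internal nodes on the path to $w_t$. Then $\|\zeta_t\|^2\le\epsilon^2(H+H^2\nu)\le1/4$. Every agent receives
\[
f_{i,t}(x)=x^\circ+\tfrac12\|x'-\zeta_t\|^2,\qquad g_{i,t}(x)=\max_ch_c(x),
\]
where $c$ ranges over the nonroot nodes on the path to $w_t$.

Decisions have norm at most $2$, all gradients and subgradients have norm at most $4$, and $h_c(1,0,0)\le-8\gamma$. Now halve the decision set and replace each function $F$ by $x\mapsto F(2x)/8$. The resulting instance satisfies Assumptions 1--3 and 5 for every realization, and both metrics are divided by $8$. We work with the unscaled instance. Its budget reads
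\begin{equation}\label{eq:budget}
\frac1n\sum_{i=1}^n\E\sum_{t=1}^T[g_{i,t}(x_{i,t})]_+\le8V,
\end{equation}
where expectations now include the randomness of the instance.

Fix an agent $i$ and write $x_t=x_{i,t}$. Call a node \emph{unseen at $t$} if none of $w_0,\dots,w_{t-1}$ lies in its subtree. Let $\mathcal{E}$ be the event that
\[
|\langle a_c,a_{\tilde c}\rangle|\le\nu\ \text{ for all }c\ne\tilde c,\qquad
|\langle a_c,x_t''\rangle|\le\nu\ \text{ for all $t$ and all $c$ unseen at $t$}.
\]
Given the pointer's trajectory, $x_t$ is independent of $a_c$ whenever $c$ is unseen at $t$. There are at most $4T^2$ conditions, so \eqref{eq:hoeff} gives $\Pr(\mathcal{E}^c)\le8T^{-3}$.

(iii) \emph{The comparator set is large.} We claim that on $\mathcal{E}$, for every $y'\in\mathbb{B}^q$, there is $y''\in\mathbb{B}^q$ with $(0,y',y'')\in\mathcal{X}_T$.

The Gram matrix of at most $1/\nu$ of the vectors $\xi_v$ has norm at most $2$, by its row sums. The same holds for the vectors $a_c$. Let $\alpha_v=\langle\xi_v,y'\rangle$ and $A=\{v:\alpha_v>\epsilon/16\}$. Every subset of $A$ of size at most $1/\nu$ has $\sum\alpha_v^2\le2$, and hence has fewer than $512/\epsilon^2$ elements. Since $1/\nu=512M/\epsilon^2$ is an integer, this forces
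\[
M|A|\le1/\nu,\qquad\sum_{v\in A}\alpha_v^2\le2,\qquad\sum_{v\in A}\alpha_v\le32/\epsilon.
\]
Set $y''=\gamma\sum_{v\in A}\alpha_v\sum_{c\text{ child of }v}a_c$. Then $\|y''\|^2\le2\gamma^2M\sum_{v\in A}\alpha_v^2\le1$. For any child $c$ of any node $v$,
\[
\langle a_c,y''\rangle\ge\gamma\alpha_v\mathbf{1}\{v\in A\}-\frac{32\nu\gamma M}\epsilon=\gamma\alpha_v\mathbf{1}\{v\in A\}-\frac{\gamma\epsilon}{16}.
\]
Therefore $h_c(0,y',y'')\le\gamma(\alpha_v\mathbf{1}\{v\notin A\}-\epsilon/16)\le0$, which proves the claim.

Let $x$ be a decision of the agent, $S$ the set of iterations in which it is played, and $\bar\zeta$ the mean of $\zeta_t$ over $S$. By the claim and $\|\bar\zeta\|\le1/2$, the term of $x$ in \eqref{eq:sreg} is, on $\mathcal{E}$, at least
\begin{equation}\label{eq:gap}
|S|\big(x^\circ+\langle x'-\bar\zeta,x'\rangle+\|x'-\bar\zeta\|\big)\ge|S|\big(x^\circ+\tfrac12\|x'-\bar\zeta\|\big).
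\end{equation}

(iv) \emph{Three alternatives for each decision.} Say that $x$ is \emph{active} at an internal node $v$ if $x^\circ\le\epsilon/128$ and $\langle\xi_v,x'\rangle\ge3\epsilon/8$. If so, every child $c$ of $v$ with $|\langle a_c,x''\rangle|\le\nu$ satisfies
\begin{equation}\label{eq:viol}
h_c(x)\ge3\gamma\epsilon/16-\nu\ge\gamma\epsilon/8.
\end{equation}
Call iteration $t$ \emph{violating} if $g_{i,t}(x_t)\ge\gamma\epsilon/8$. Call it \emph{exposed} if $x_t$ is active at every internal node on the path to $w_{t-1}$. We show that on $\mathcal{E}$, each pair $(x,S)$ satisfies at least one of the following:
\begin{itemize}
\item its term in \eqref{eq:sreg} is at least $\epsilon|S|/128$;
\item at least half of the iterations in $S$ are violating;
\item at least half of the iterations in $S$ are exposed.
\end{itemize}

Suppose the first alternative fails. By \eqref{eq:gap}, $x^\circ\le\epsilon/128$ and $\|x'-\bar\zeta\|\le\epsilon/64$. Let $\mu_v$ be the fraction of $t\in S$ for which $w_t$ lies in the subtree of $v$. Summing over internal nodes, $\bar\zeta=\epsilon\sum_v\mu_v\xi_v$ and $\sum_v\mu_v=H$. If $\mu_v\ge1/2$, then
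\[
\langle\xi_v,x'\rangle\ge\epsilon/2-\epsilon H\nu-\epsilon/64\ge3\epsilon/8,
\]
so $x$ is active at $v$.

Let $s=\min S$, and let $v_0,\dots,v_H$ be the path from the root to $w_{s-1}$. The fractions $\mu_{v_l}$ are nonincreasing in $l$, and $\mu_{v_0}=1$. Let $j$ be the largest index at most $H-1$ with $\mu_{v_j}\ge1/2$. Then $x$ is active at $v_0,\dots,v_j$.

If $j<H-1$, then $w_t$ is outside the subtree of $v_{j+1}$ for more than half of the $t\in S$. For each such $t$, the path to $w_t$ leaves the path to $w_{s-1}$ at some $v_l$ with $l\le j$. It does so through a child $c$ to the right of $v_{l+1}$. This child is unseen at $s$, and $x=x_s$. By \eqref{eq:viol}, $t$ is violating.

If $j=H-1$, then $w_t$ lies under $v_{H-1}$ for at least half of the $t\in S$. For these $t$, so does $w_{t-1}$, since it lies between $w_{s-1}$ and $w_t$. These iterations are exposed.

(v) \emph{Counting.} Let $\mathcal{R}_i$ be the agent's term in \eqref{eq:sreg} and $U_i$ its number of violating iterations. Let $Z_i$ be its number of exposed iterations $t$ for which $w_{t-1}$ is not the last leaf.

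Whether $t$ is counted in $Z_i$ is decided before the pointer's coin at $t$ is tossed. If $t$ is counted and the pointer moves, the pointer enters the subtree of an unseen child of a node on the path to $w_{t-1}$. On $\mathcal{E}$, \eqref{eq:viol} then makes $t$ violating. Hence
\begin{equation}\label{eq:exposed}
\pi\,\E[Z_i]\le\E[U_i]+T\Pr(\mathcal{E}^c).
\end{equation}

By Markov's inequality, the pointer reaches the last leaf with probability at most $\pi T/(M^H-1)\le1/16$. So with probability at least $7/8$, it does not reach that leaf and $\mathcal{E}$ holds. In that event, summing the alternatives in (iv) over the distinct decisions gives
\[
T\le128\,\mathcal{R}_i/\epsilon+2U_i+2Z_i.
\]
The right side is always nonnegative. Take expectations, and use \eqref{eq:exposed}, $\pi\le1$ and $2T\Pr(\mathcal{E}^c)/\pi\le T/8$, to obtain
\begin{equation}\label{eq:final}
\frac{3T}4\le\frac{128}\epsilon\E[\mathcal{R}_i]+\frac4\pi\E[U_i].
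\end{equation}

By \eqref{eq:budget}, $\frac1n\sum_i\E[U_i]\le64V/(\gamma\epsilon)=384V\sqrt{MH}$. The choice of $H$ and \eqref{eq:lpar} then give
\[
\frac4\pi\cdot\frac1n\sum_{i=1}^n\E[U_i]\le\frac{49152\,TV\sqrt{MH}}{M^H}\le\frac T4.
\]
Averaging \eqref{eq:final} over $i$ yields $\E[\SReg(T)]\ge\epsilon T/256$. After rescaling, some realization of the instance has
\[
\E[\SReg(T)]\ge\frac{\epsilon T}{2048}=\Omega\bigg(T\sqrt{\frac{\log M}{\log V}}\bigg)=\Omega\bigg(T\sqrt{\frac{\log\min\{\kappa,V\}}{\log V}}\bigg).
\]
This is \eqref{eq:lower}. \hfill$\square$

\end{document}
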